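# A One-Moment Proof: On the Attribute-based Anonymity of Structure-Attribute Graph Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short, self-contained proof of the attribute-based anonymity theorem of Ji et al. for *Structure-Attribute Graph* (SAG) data with independently generated user-attribute links. Our contributions are two-fold. (i) We derive both parts of the theorem, in both of its data models, from one expectation and Markov's inequality. For $n$ users and every list length $1\le t\le n-1$, the original condition ensures that the $t$ nearest candidates omit a given user's true match with probability at most $e^{-4}(t/(n-1))^3$. If the condition holds for some $t=o(\sqrt n)$, nearest-neighbor matching recovers all users with probability tending to one. (ii) We show by counterexample that restrictions on $t$ are needed for the errors to vanish. The first error can stay bounded away from zero when $t=\lceil cn\rceil$ with $0<c<1$, and the exponent $1/2$ cannot be increased for nearest-neighbor matching.

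**Index Terms**—Anonymity analysis; de-anonymization; Structure-Attribute Graph (SAG) data; first moment method

## 1 Introduction

Published social graphs often list attributes of their users, such as a city or an employer. An adversary who holds a second, noisy copy of these attributes can compare the two copies and rank the possible identities of each anonymized user.

In [1], Ji et al. quantified this threat. Their main theorem (Theorem 1 of [1], extended there as Theorem 2) gives conditions under which the normalized anonymity of $n$ users equals $\log t/\log n$, or equals $0$. The first value comes from a list of $t$ candidates per user, and the second from a single candidate. Their proof imports a binomial tail bound, counts sets of $t$ wrong candidates, and then sums over $t$. The counting step treats the comparisons with different candidates as independent, although all of them involve the same true match. This raises a question: *is there a direct proof that needs neither the tail bound nor this independence?*

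We give such a proof, for independently generated user-attribute links. Our contributions are as follows.

1. We prove both anonymity formulas, in both models and for all $1\le t\le n-1$, with explicit error bounds for the underlying schemes. The weaker of the two conditions in [1] suffices for both parts. The proof gives each wrong candidate a weight and bounds the expected total weight.
2. We examine when the errors vanish. The list error tends to zero for $t=o(n)$, and all users are recovered for $t=o(\sqrt n)$. The argument in [1] asserts vanishing errors with no restriction on $t$. We do not prove that assertion, because it is false (Section 4.3). Nevertheless, for every $2\le t\le n-1$, the original condition bounds the conditional entropy of a user's identity by $\log t$ and allows identification with probability at least $1/t$.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 contains the proof, followed by the counterexamples. Section 5 concludes.

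## 2 Related Work

### 2.1 De-anonymization Attacks

In [2], Narayanan and Shmatikov de-anonymized sparse records by scoring candidates against auxiliary information. Their Theorem 3 bounds the expected number of false matches, and then applies Jensen's inequality to obtain success probability $1/k$ and entropy $\log k$. They also proposed weighting candidates exponentially in their scores. We use both ideas. In [3], Ji et al. studied top-$K$ candidate lists for online health data.

### 2.2 De-anonymizability Analysis

In [4], Pedarsani and Grossglauser analyzed the matching of correlated random graphs. Their comparison bound for two binomial variables is the lemma imported by [1].

In [5], Dai, Cullina, Kiyavash and Grossglauser analyzed nearest-neighbor matching of binary signatures. Their proof (Lemma 7 of the arXiv version) applies Chernoff's method to the difference of two Hamming distances and takes a union bound. It is the closest argument to ours, and the simplest earlier one that we know for exact recovery by this rule.

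In [6], Cullina, Mittal and Kiyavash studied the threshold for exact database alignment. In [7], Zhang, Wang and Wang treated structure and attributes together. Both papers analyze an optimal global matching through generating functions and cycle decompositions. In [8], Dai, Cullina and Kiyavash compared global and user-by-user matching for Gaussian data.

### 2.3 Remark

Exponential moments and first-moment counting are standard, and we claim neither. Our simplification is a pointwise inequality that separates the two dependent distances, together with a weight that produces the parameter of [1] directly. Section 4.4 compares the proofs.

## 3 Data Model, Preliminaries, and Definitions

### 3.1 Data Model

We use the notation of [1]. A SAG $G=(V,E,A,W)$ has $n\ge2$ users $V$, user-user links $E$, $N$ attributes $A$, and user-attribute links $W$. The anonymized graph $G'$ and the auxiliary graph $G''$ have the same users and attributes as $G$, and have user-attribute links $W'$ and $W''$. The attribute sets of user $i$ in the three graphs are $\mathcal A_i$, $\mathcal A'_i$ and $\mathcal A''_i$.

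In the *general model*, each user-attribute pair belongs to $W$ independently with probability $\kappa$. Given $W$, a pair in $W$ enters $W'$ and $W''$ with probabilities $p'$ and $p''$, and a pair outside $W$ enters them with probabilities $q'$ and $q''$. All these choices are independent. The *Attribute Attachment* ($A^2$) model is the case $\kappa=p$ and $q'=q''=0$.

This independence is implicit in the binomial laws used in [1], where the density $\kappa$ is treated as a link probability. Density alone would not suffice, since all users could have the same attributes.

### 3.2 De-anonymization

Users are indexed so that $i\in V'$ and $i\in V''$ are the same person. The adversary does not see this indexing: it observes $G'$ and $G''$ after $V''$ has been relabeled by an independent uniform permutation $\sigma$. The *attribute difference* of $i\in V'$ and $j\in V''$ is
$$D_{ij}=|\mathcal A'_i\,\triangle\,\mathcal A''_j|.$$

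For $1\le s\le n-1$, the scheme $\pi_s$ lists, for each $i$, the $s$ users $j$ with the smallest $D_{ij}$, breaking ties arbitrarily. It then maps $i$ to a uniformly random member of the list. We say that $\pi_s$ *misses* $i$ if $i$ is absent from its own list. Algorithms 1 and 2 of [1] are $\pi_t$ and $\pi_1$.

### 3.3 Anonymity of $G'$

Suppose that, given the data, a scheme $\pi$ maps $i$ to $j$ with probability $p^\pi_{ij}$. As in [1], put
$$H^\pi(i)=-\sum_j p^\pi_{ij}\log p^\pi_{ij},\qquad \mathbb A(G')=\frac1{n\log n}\sum_i H^\pi(i).$$
The base of the logarithm does not affect $\mathbb A(G')$, and we take it to be $e$. Since $\pi_s$ is uniform on $s$ candidates,
$$\mathbb A(G')=\frac{\log s}{\log n}\quad\text{under }\pi_s. \tag{1}$$

Equation (1) holds whether or not the lists are correct. The substance of the theorem is therefore that the lists contain the true matches, and we include this in our statements.

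## 4 Anonymity Analysis: From the First Moment Perspective

For $b\in\{2,3\}$ and an integer $t\in[1,n-1]$, define
$$L_b(t)=\frac{b\ln n+t\ln(n-1)-\ln t!+1}{t},\qquad \varepsilon=e^{-4}\Big(\frac t{n-1}\Big)^3<0.019 .$$

### 4.1 Preliminary Analysis

We begin with the only estimate that the proof needs.

**Lemma 1.** *Let $(X_k,Y_k)$, $1\le k\le N$, be independent pairs of $\{0,1\}$-valued random variables with $\mathbb EX_k=x>y=\mathbb EY_k$. The two members of a pair may be dependent. Then $\lambda=\frac{x+y}{2x}\in[\frac12,1)$ satisfies*
$$\mathbb E\,\lambda^{\sum_k(X_k-Y_k)}\le\exp\Big(-\frac{N(x-y)^2}{2(x+y)}\Big).$$

*Proof:* Expanding $(1-\lambda^{X_k})(\lambda^{-Y_k}-1)\ge0$ gives $\lambda^{X_k-Y_k}\le\lambda^{X_k}+\lambda^{-Y_k}-1$. Hence
$$\mathbb E\,\lambda^{X_k-Y_k}\le1-x(1-\lambda)+y(\lambda^{-1}-1)=1-\frac{x-y}2+\frac{y(x-y)}{x+y}=1-\frac{(x-y)^2}{2(x+y)}.$$
Multiply over $k$ and use $1-z\le e^{-z}$. □

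In the $A^2$ model, a given attribute contributes to $D_{ii}$ with probability $\alpha$, and to $D_{ij}$ for $j\ne i$ with probability $\beta$, where
$$\alpha=pp'(1-p'')+pp''(1-p'),\qquad \beta=pp'(1-pp'')+pp''(1-pp').$$
Let $\vartheta=\frac{(\beta-\alpha)^2}{8(\beta+\alpha)}$. Since $\beta-\alpha=2p(1-p)p'p''\ge0$, we have $\beta>\alpha$ whenever $\vartheta>0$.

Theorem 1 of [1] states that $\mathbb A(G')=\log t/\log n$ if $N\vartheta\ge L_2(t)$, and that $\mathbb A(G')=0$ if $N\vartheta\ge L_3(t)$. As $L_3(t)>L_2(t)>0$, the following theorem contains both statements.

**Theorem 1.** *In the $A^2$ model, let $t\in[1,n-1]$ be an integer with $N\vartheta\ge L_2(t)$. Then:*

*(i) under $\pi_t$, $\mathbb A(G')=\log t/\log n$, and each user is missed with probability at most $\varepsilon$;*

*(ii) under $\pi_1$, $\mathbb A(G')=0$, and all users are mapped correctly with probability at least $1-nt\varepsilon$.*

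*Proof:* The values of $\mathbb A(G')$ are given by (1). Since $\ln t!\le\ln t+\int_1^t\ln z\,dz\le\ln n+t\ln t-t+1$, the hypothesis yields $N\vartheta\ge\ln\frac{e(n-1)}t$.

Put $\lambda=\frac{\beta+\alpha}{2\beta}$ and
$$S_i=\sum_{j\ne i}\lambda^{D_{ij}-D_{ii}}.$$
Apply Lemma 1 to each term, with $X_k$ and $Y_k$ the contributions of attribute $k$ to $D_{ij}$ and $D_{ii}$. This gives
$$\mathbb ES_i\le(n-1)e^{-4N\vartheta}\le t\varepsilon. \tag{2}$$

If $\pi_s$ misses $i$, then $s$ users $j\neq i$ have $D_{ij}\le D_{ii}$, so $S_i\ge s$. By Markov's inequality, this has probability at most $t\varepsilon/s$. Taking $s=t$ proves (i). Taking $s=1$ and summing over $i$ proves (ii). □

The error in (i) is below $2\%$ for every $n$ and $t$. It tends to zero when $t=o(n)$. When $t\le n^{1/3}$, it is at most $8e^{-4}n^{-2}<n^{-2}$.

The error in (ii) is $O(t^4/n^2)$, which tends to zero when $t=o(\sqrt n)$. The proof of (ii) in [1] applies its hypothesis to every term of a sum over $t=1,\dots,n-1$, so it assumes the hypothesis at $t=1$ in particular. From that case alone, Theorem 1 recovers all users simultaneously with error below $n^{-2}$.

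### 4.2 Extension: The General Model

In the general model, the two disagreement probabilities are
$$\zeta=\kappa\big(p'(1-p'')+p''(1-p')\big)+(1-\kappa)\big(q'(1-q'')+q''(1-q')\big)$$
for $D_{ii}$, and
$$\delta=r'(1-r'')+r''(1-r')$$
for $D_{ij}$ with $j\ne i$. Here $r'=\kappa p'+(1-\kappa)q'$ and $r''=\kappa p''+(1-\kappa)q''$. Let $\varpi=\frac{(\delta-\zeta)^2}{8(\delta+\zeta)}$. The next statement contains Theorem 2 of [1].

**Theorem 2.** *In the general model, let $\delta>\zeta$, and let $t\in[1,n-1]$ be an integer with $N\varpi\ge L_2(t)$. Then (2) and both conclusions of Theorem 1 hold, with $(\zeta,\delta,\varpi)$ in place of $(\alpha,\beta,\vartheta)$.*

*Proof:* The pairs $(X_k,Y_k)$ are still independent, and now have means $\delta>\zeta$. The proof of Theorem 1 uses nothing else about the model. □

The same expectation also bounds the adversary's actual uncertainty, by the Jensen argument of [2]. Let $O$ be the observed data, and let $\pi^*$ map $i$ to the observed label $j$ with the posterior probability $P_i(j)=\Pr(\sigma(i)=j\mid O)$.

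**Corollary 1.** *Under the hypotheses of Theorem 2, every user $i$ satisfies $\mathbb EH^{\pi^*}(i)\le\log(1+t\varepsilon)$, and $\pi^*$ maps $i$ correctly with probability at least $1/(1+t\varepsilon)$. In particular, if $t\ge2$, then $\mathbb E\,\mathbb A(G')\le\log t/\log n$ under $\pi^*$, and the success probability is at least $1/t$.*

*Proof:* Let $Q_i$ give each candidate a probability proportional to $\lambda^{D}$, where $D$ is its attribute difference from $i$. Then $Q_i$ is a function of $O$, and $Q_i(\sigma(i))=1/(1+S_i)$. Entropy is at most cross-entropy, so Jensen's inequality and (2) give
$$\mathbb EH^{\pi^*}(i)=\mathbb E[-\log P_i(\sigma(i))]\le\mathbb E\log(1+S_i)\le\log(1+t\varepsilon).$$
By Jensen's inequality again, the success probability satisfies
$$\mathbb EP_i(\sigma(i))\ge\exp\big(\mathbb E\log P_i(\sigma(i))\big)\ge\frac1{1+t\varepsilon}.$$
Finally, $1+t\varepsilon\le t$ for $t\ge2$. □

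### 4.3 Evaluation of the Range of $t$

The proofs above do not depend on this subsection. Here we show that the errors need not vanish for large $t$, even under the stronger condition of [1].

**Proposition 1.** *The following hold in the $A^2$ model as $n\to\infty$, for any tie-breaking rule.*

*(i) Let $0<c<1$ and $t=\lceil cn\rceil$. There are constants $p,p',p'',N$ with $N\vartheta\ge L_3(t)$ for which $\pi_t$ misses a given user with probability at least $8^{-N}-o(1)$. If the graphs have no user-user links, every scheme maps at most $2^N$ users correctly in expectation.*

*(ii) Let $\frac12<\gamma<1$ and $t=\lceil n^\gamma\rceil$. There are constants $p,p',p''$ and a choice of $N=\Theta(\ln n)$ with $N\vartheta\ge L_3(t)$ for which $\pi_1$ misses some user with probability tending to one.*

*Proof:* In both cases, $(t/e)^t\le t!\le t^t$ gives $L_3(t)=\ln(n/t)+O(1)$.

(i) Take $p=p'=p''=\frac12$, so that $\vartheta=1/320$. Since $L_3(t)$ is bounded, we can fix $N$ with $N\vartheta\ge L_3(t)$ and $1-(3/4)^N>c$.

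With probability $8^{-N}$, we have $\mathcal A'_i=A$ and $\mathcal A''_i=\emptyset$. In that case, $D_{ij}<N=D_{ii}$ for every $j$ with $\mathcal A''_j\ne\emptyset$. By the law of large numbers, at least $t$ users $j\ne i$ have $\mathcal A''_j\ne\emptyset$ with probability tending to one. This proves the first claim.

For the second claim, partition $V'$ into at most $2^N$ classes according to $\mathcal A'_i$. Exchanging the partners of two users in a class $C$ leaves the likelihood unchanged, so all users in $C$ have the same posterior. For each $j$, the events $\sigma(i)=j$ with $i\in C$ are disjoint, and hence $P_i(j)\le1/|C|$. Each class therefore contributes at most one correct match in expectation.

(ii) Take $p=p'=\eta<\frac12$ and $p''=1$. Then $\mathcal A'_i\subseteq\mathcal A_i=\mathcal A''_i$ and $\vartheta=\frac{\eta^3(1-\eta)}{4(1+\eta)}$.

We use Cramér's theorem [9] for a binomial variable $B$ with parameters $N$ and $\eta$. Let $K(z)=z\ln\frac z\eta+(1-z)\ln\frac{1-z}{1-\eta}$. The theorem states that $\Pr(B\ge zN)=e^{-NK(z)+o(N)}$ for fixed $z\in(\eta,1)$, and that $\Pr(B\le zN)=e^{-NK(z)+o(N)}$ for fixed $z\in(0,\eta)$.

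Put $u=\eta+2\eta^2$ and $I_\pm=K((1\pm u)\eta)$. We have $K(\eta)=K'(\eta)=0$ and $K''(z)=\frac1{z(1-z)}$. Taylor's theorem thus gives $I_\pm\sim\eta^3/2\sim2\vartheta$ as $\eta\to0$. Since $\gamma>\frac12$, we can fix $\eta$ so that $(1-\gamma)I_\pm<\vartheta$. Set $N=\lceil L_3(t)/\vartheta\rceil\sim(1-\gamma)\ln n/\vartheta$.

The two events
$$|\mathcal A_i|\ge(1+u)\eta N,\qquad|\mathcal A_j|\le(1-u)\eta N$$
have probabilities $n^{-(1-\gamma)I_\pm/\vartheta+o(1)}=\omega(1/n)$. Users are independent, so such users $i$ and $j$ exist with probability tending to one. They are distinct, and we choose them as a function of $W$.

Given $W$, the variable $|\mathcal A'_i|$ is binomial with parameters $|\mathcal A_i|\to\infty$ and $\eta$. Moreover, $\eta<\frac u{1+u}$ because $\eta<\frac12$. Hence $|\mathcal A'_i|<\frac u{1+u}|\mathcal A_i|$ with probability tending to one. On this event, the relations $D_{ii}=|\mathcal A_i|-|\mathcal A'_i|$ and $D_{ij}\le|\mathcal A'_i|+|\mathcal A_j|$ give
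$$D_{ii}-D_{ij}\ge|\mathcal A_i|-2|\mathcal A'_i|-|\mathcal A_j|>\frac{1-u}{1+u}|\mathcal A_i|-|\mathcal A_j|\ge0.$$
Thus $\pi_1$ misses $i$. □

In both examples, the miss comes from an unusually poor true match. The same mechanism is described for Gaussian data in [8].

### 4.4 Discussion

The proof in [1] starts from the bound $\Pr(D_{ij}\le D_{ii})\le2e^{-N\vartheta}$, cited from [4]. It raises this bound to the power $t$, multiplies by $\binom{n-1}t$, and invokes the Borel-Cantelli lemma. A further summation handles part (ii). Taking the $t$-th power is the step that requires independence, and Proposition 1(i) refutes the error bound $n^{-2}$ that results from it. Our proof replaces all of these steps by (2), which needs only linearity of expectation across candidates. Lemma 1 also improves the pairwise bound to $e^{-4N\vartheta}$.

The pairwise estimate of [5], followed by Markov's inequality, would also prove Theorem 1. On that route, one first computes $\rho_\pm=\Pr(X_k-Y_k=\pm1)$ from the joint law of the links. Next, one minimizes the generating function to obtain the exponent $(\sqrt{\rho_+}-\sqrt{\rho_-})^2$. Finally, one proves that this exponent is at least $4\vartheta$. That exponent can be larger than ours, but the theorem does not need the gain. Lemma 1 replaces the three steps by one line that involves only the two means.

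## 5 Conclusion and Future Work

For independently generated user-attribute links, the anonymity theorem of [1] follows from the single estimate $\mathbb ES_i\le t\varepsilon$. This estimate covers both data models and gives explicit error bounds for every $t$. The errors vanish for $t=o(n)$ in list recovery and for $t=o(\sqrt n)$ in complete recovery, and the corresponding unrestricted claims are false.

Lemma 1 relies on independence across attributes. Finding an equally short argument for correlated attributes is a natural next step.

## References

[1] S. Ji, T. Wang, J. Chen, W. Li, P. Mittal, and R. Beyah, *De-SAG: On the De-anonymization of Structure-Attribute Graph Data*, IEEE Transactions on Dependable and Secure Computing, 2019.

[2] A. Narayanan and V. Shmatikov, *Robust De-anonymization of Large Sparse Datasets*, S&P 2008. arXiv:cs/0610105.

[3] S. Ji, Q. Gu, H. Weng, Q. Liu, Q. He, R. Beyah, and T. Wang, *De-Health: All Your Online Health Information Are Belong to Us*, arXiv:1902.00717, 2019.

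[4] P. Pedarsani and M. Grossglauser, *On the Privacy of Anonymized Networks*, KDD 2011.

[5] O. E. Dai, D. Cullina, N. Kiyavash, and M. Grossglauser, *Analysis of a Canonical Labeling Algorithm for the Alignment of Correlated Erdős-Rényi Graphs*, Proceedings of the ACM on Measurement and Analysis of Computing Systems, Vol. 3, No. 2, 2019. arXiv:1804.09758.

[6] D. Cullina, P. Mittal, and N. Kiyavash, *Fundamental Limits of Database Alignment*, ISIT 2018. arXiv:1805.03829.

[7] N. Zhang, W. Wang, and L. Wang, *Attributed Graph Alignment*, arXiv:2102.00665, 2021.

[8] O. E. Dai, D. Cullina, and N. Kiyavash, *Gaussian Database Alignment and Gaussian Planted Matching*, arXiv:2307.02459, 2023.

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998, Section 2.2.
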